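\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[top=3cm,bottom=3cm,right=3cm,left=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\def\Rb{{\mathbb R}} \def\Eb{{\mathbb E}} \def\Pb{{\mathbb P}}
\def\Ac{{\mathcal A}} \def\Bc{{\mathcal B}} \def\Cc{{\mathcal C}}
\def\Hc{{\mathcal H}} \def\Pc{{\mathcal P}} \def\Sc{{\mathcal S}}
\def\Tc{{\mathcal T}}
\def\X{{\mathbf X}} \def\Z{{\mathbf Z}} \def\x{{\mathbf x}} \def\z{{\mathbf z}}
\def\jj{{\mathbf j}} \def\kk{{\mathbf k}} \def\1{{\mathbf 1}}
\def\eps{\varepsilon} \def\CC{{\mathsf C}} \def\cc{{\mathsf c}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Minimax tests of the simplifying assumption\\ when the conditioning boxes are unknown}
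\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional copulas are often compared across boxes of the covariate space. Such boxes are rarely known, and a box that straddles a change in the conditional margins can display spurious dependence. We determine what this costs to tests of the simplifying assumption based on $n$ observations. The conditional law is assumed constant, or nearly so, on each of $M$ unknown boxes. The departure from the null is measured over the best $m$ boxes, $2\le m\le M\le n$, through Kendall's tau, Spearman's rho or a Gaussian-kernel distance between copulas. The copulas, the continuous margins and the law of the covariates are otherwise arbitrary. For a fixed number $q$ of covariates, the minimax separation is, up to logarithmic factors,
$$m^{1/4}n^{-1/2}+m^{1/4}M^{1/2}n^{-3/4}+M/n .$$
It is attained by a rank test that selects no partition. When $m$ and $M$ are powers of $n$, the classical $m$-sample exponent is kept if and only if $M\le n^{1/2+o(1)}$ and $q=o(\log n)$. If instead $\log n\ll q\le n^{o(1)}$, the rate is $\sqrt{m/n}+M/n$ up to a factor $n^{o(1)}$, and an exhaustive search for the most relevant boxes attains it.
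\end{abstract}

{\bf MSC 2020:} Primary: 62G10, 62H05; Secondary: 62C20, 62H20.

\section{Introduction}

A conditional copula describes how the components of a random vector move together once some covariates are fixed, whatever these covariates do to each component separately. Whether this copula varies with the covariates is a basic specification question. A popular way of answering it is to cut the covariate space into boxes and to compare the boxes with each other. Suitable boxes are seldom known beforehand. Our aim is to find out how much power is lost because of this.

\medskip

More precisely, let $(\X_i,\Z_i)$, $i=1,\ldots,n$, be independent copies of $(\X,\Z)\in\Rb^p\times\Rb^q$, with $p\ge 2$. Denote by $\mu$ the law of $\Z$, by $P_\z$ the law of $\X$ given $\Z=\z$, and by $P_A$ its law given $\Z\in A$. The margins of $P_\z$ are continuous throughout, so that $P_\z$ has a unique copula $C_\z$ (see \cite{patton}). The simplifying assumption, on which most vine models rest, is
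$$\Hc_0:\ C_\Z \text{ is almost surely constant.}$$
Tests of $\Hc_0$ have been proposed by Acar et al.~\cite{acar}, Gijbels et al.~\cite{gijbels} and Derumigny and Fermanian~\cite{DF}, among others. Ways of quantifying a departure from it are studied in~\cite{derumigny}.

\medskip

To avoid smoothing, Derumigny, Fermanian and Min~\cite{DFM} test the equality of the Kendall's taus of $P_{A_1},\ldots,P_{A_m}$, and they obtain a chi-squared limit when the sets $A_k$ are fixed. If no sets are given, they grow a tree on one half of the sample, so as to make these taus as different as possible, and test on the other half. Trees are also used by Kurz and Spanhel~\cite{kurz} and Bonacina et al.~\cite{bonacina}, after the conditional margins have been fitted. Two questions are left open in~\cite{DFM}. Nothing is proved about the power obtained with data-driven boxes. Moreover, the hypothesis tested there neither implies $\Hc_0$ nor follows from it.

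\begin{rem}\label{rem:mix}
The second difficulty is shown by the following example from \cite[Appendix B]{DFM}, up to a change of location. Split $A$ into two equally likely parts. Let $\X$ be uniform on $[0,1]^2$ given the first part, and on $[-1,0]^2$ given the second. Then $C_\z$ is the independence copula everywhere in $A$, whereas the Kendall's tau of $P_A$ is $1/2$. If the two parts are finely interlaced, a sample will not reveal them. Some bound on the complexity of $\z\mapsto P_\z$ is therefore needed, as it is for testing conditional independence~\cite{shah}.
\end{rem}

We measure this complexity in the way that discretization suggests: $P_\z$ is constant, or nearly so, on each element of an unknown partition into $M$ boxes. The margins may jump from one box to the next, including under the null. Under the alternative, the average of some dependence measure of $C_\z$ differs across $m\le M$ unknown boxes. We cover Kendall's tau, Spearman's rho, and a kernel embedding that identifies the whole copula. For fixed $p$ and $q$, for $M\le n$, and in the worst case over $\mu$, we prove that the smallest detectable difference is
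\begin{equation}\label{eq:rate}
\rho_n:=\frac{m^{1/4}}{n^{1/2}}+\frac{m^{1/4}M^{1/2}}{n^{3/4}}+\frac Mn ,
\end{equation}
up to logarithmic factors. The first term is the usual rate for comparing $m$ samples. Thus, up to $M=\sqrt n$, one can test $\Hc_0$ itself almost as well as if the boxes and the margins were known. We also show that this phenomenon stops when $q$ reaches the order $\log n$.

\medskip

The closest results come from distribution testing. Canonne et al.~\cite{CDKS} solved the problem of testing conditional independence given {\it known} strata, and Neykov et al.~\cite{neykov} treated smooth conditional laws. Diakonikolas and coauthors~\cite{DKN,DKP,DKL} test the equality of two laws over {\it unknown} boxes, and \cite{DKP} exhibits a logarithmic loss whose exponent grows with the dimension. Under their null hypothesis, however, every box gives an unbiased comparison. The difficulty of Remark~\ref{rem:mix} is then absent, and the rates are different. Finally, the shape of~\eqref{eq:rate} is familiar from tolerant testing~\cite{CJKL,kania}, where the null hypothesis is deliberately enlarged to a ball. Our null hypothesis is exact. We show that the margins act on it like a tolerance of order $M/n$. The upper bound holds even for singular copulas. The lower bound has to match the laws of whole ordered sequences of observations, because neighbouring observations carry information about the boxes. To our knowledge, the minimax rate was not known in this setting, even for one covariate and conditional independence as the null.

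\medskip

Section~\ref{sec:rate} sets up the problem and states the main theorem. The test is built in Section~\ref{sec:test}. Section~\ref{sec:high} deals with many covariates and with the search for relevant boxes. The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\section{Minimax rate in fixed dimension}\label{sec:rate}

We use two kinds of dependence measures $\theta$. A {\it rank measure of order} $r\ge 2$ is
$$\theta(C):=\int h\,dC^{\otimes r},$$
where $h(\x_1,\ldots,\x_r)\in[-1,1]$ is symmetric and depends only on the signs $\sgn(x_{i,a}-x_{j,a})$. Kendall's tau and Spearman's rho of $(X_1,X_2)$ are of this type, with $r=2$ and $r=3$. The {\it kernel embedding} is
$$\theta(C):=\int \mathcal K(\cdot,{\bf u})\,C(d{\bf u}),\qquad \mathcal K({\bf u},{\bf v}):=\exp(-|{\bf u}-{\bf v}|^2/2).$$
It takes its values in the reproducing kernel Hilbert space of $\mathcal K$, whose norm is also written $|\cdot|$. It is one-to-one, and $|\theta(C)-\theta(C')|$ is the maximum mean discrepancy between two copulas (see \cite{alquier}).

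Set $\theta(\z):=\theta(C_\z)$ and $\bar\theta:=\Eb[\theta(\Z)]$. Our null hypothesis is
$$\Hc_0^{\theta}:\ \theta(\Z)=\bar\theta\ \text{ almost surely.}$$
It is always implied by $\Hc_0$, and it is equivalent to $\Hc_0$ for the kernel embedding.

\medskip

A box is a product of $q$ intervals. For $1\le s\le q$, an $s$-box is a box that restricts at most $s$ coordinates, as does a leaf of a tree of depth $s$. The reader may take $s=q$ until Section~\ref{sec:high}. For a family $\Ac$ of disjoint $s$-boxes, put
$$\Delta(\Ac):=\sum_{A\in\Ac}\Big|\int_A\big(\theta(\z)-\bar\theta\big)\,\mu(d\z)\Big|,\qquad \Delta_m:=\sup_{|\Ac|\le m}\Delta(\Ac).$$
Hence $\Delta_m$ is the heterogeneity revealed by the best $m$ boxes. It involves averages of pointwise dependence measures, which the margins do not affect.

For a signed measure $\nu$ on $\Rb^p$, let $\delta(\nu):=|\nu|(\Rb^p)\,\sup_R|\nu(R)|$, the supremum being over rectangles. The model $\Pc_M$ consists of the laws of $(\X,\Z)$ for which some partition $\Ac^*$ of $\Rb^q$ into at most $M$ $s$-boxes satisfies
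\begin{equation}\label{eq:model}
\sum_{A\in\Ac^*}\int_A\delta(P_\z-P_A)\,\mu(d\z)\le \frac Mn .
\end{equation}
The left-hand side vanishes when $P_\z$ is constant on each box. For $s=q$, a law such that $\z\mapsto P_\z$ is Lipschitz in total variation on $[0,1]^q$ satisfies~\eqref{eq:model} with $M$ of order $n^{q/(q+2)}$. In fact, every fixed law satisfies it with some $M=o(n)$, by martingale convergence along finer and finer partitions and P\'olya's theorem.

The {\it minimax separation} $\eps^*$ is the infimum of those $\eps$ for which some test rejects with probability at most $1/10$ under every law of $\Pc_M$ that satisfies $\Hc_0^\theta$, and at least $9/10$ under every law of $\Pc_M$ with $\Delta_m\ge\eps$. Throughout, $2\le m\le M\le n$,
$$L:=\lceil\log_2 n\rceil,\qquad K_q:=2^q\binom{L+q}{q},$$
and $\cc,\CC$ are positive constants that depend only on $p$ and may change from line to line.

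\begin{thm}\label{thm:main}
Let $\theta$ be Kendall's tau, Spearman's rho or the kernel embedding. For all $2\le m\le M\le n$ and $1\le s\le q$,
$$\cc\,L^{-4}\rho_n\ \le\ \eps^*\ \le\ \CC\,qK_q^2L^{3p+1}\rho_n .$$
The lower bound remains true if the null hypothesis is reduced to conditional independence, and $\Pc_M$ to the laws for which $P_\z$ is exactly constant on at most $M$ intervals of the first covariate.
\end{thm}

For fixed $q$, the two bounds differ by a power of $\log n$. The first term of $\rho_n$ dominates when $M\le\sqrt n$, the second when $\sqrt n\le M\le\sqrt{nm}$, and the third when $M\ge \sqrt{nm}$.

Here is the intuition. By placing unusual margins on about $M$ tiny boxes, a null law can imitate a change of dependence of total size $M/n$. This explains the third term. The imitation may also be concentrated on a few of the $m$ boxes, at the height $\sqrt{m/n}$ of the sampling noise in one box. Its mean square is then $(M/n)\sqrt{m/n}$, and it hides a true, evenly spread change with the same mean square. This explains the second term.

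\begin{rem}
For $m=M$, the rate is $M^{1/4}n^{-1/2}+(M/n)^{3/4}$. For conditional independence in $2\times2$ tables with $M\le n$ known strata, \cite[Theorem 1.1]{CDKS} gives the total variation separation $M^{1/4}n^{-1/2}+M^{7/8}/n$. Our least favourable laws are in effect such tables. The gap between the two rates thus comes from not knowing the strata.
\end{rem}

\section{Pseudo-observations and a multiscale test statistic}\label{sec:test}

Let $\theta$ be a rank measure of order $r$. We first attach to each observation a real number whose conditional mean is close to $\theta(\Z)$. We then look for a dependence of these numbers on $\Z$.

Since $\Delta_m\le2$, we may assume $n\ge6$. Let $N=2^\ell-1$ be the largest number of this form with $6N\le n$, so that $N\ge n/18$ and $\ell+1\le L$. Take six disjoint subsamples $\Sc_1,\ldots,\Sc_6$ of size $N$.

\subsection{Removing the effect of the margins}

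Let $R_a(x)\in\{0,\ldots,N\}$ be the number of observations of $\Sc_1$ with $X_{i,a}\le x$. Let $\tilde h$ be the kernel $h$ evaluated at the vectors $(R_1(x_1),\ldots,R_p(x_p))$. Define the unit vectors
$$\phi(t):=(\ell+1)^{-1/2}\big(\1\{t\in J\}\big)_J,\qquad \Phi(\x):=\phi(R_1(x_1))\otimes\cdots\otimes\phi(R_p(x_p)),$$
where $J$ runs over the dyadic subintervals of $\{0,\ldots,2^\ell-1\}$. Write $\Phi(\nu):=\int\Phi\,d\nu$.

A {\it $(K,\Lambda)$-dictionary} is a family $\Bc$ of boxes, built from $\Sc_1$, with the following properties. It contains $\Rb^q$, and $\log(n|\Bc|)\le\Lambda$. Every $s$-box $A$ contains a union $A^\circ$ of at most $K$ disjoint members of $\Bc$ such that $\Eb[\mu(A\setminus A^\circ)]\le K\Lambda/n$.

Given a dictionary, we estimate $P_\z$ with the ``specialists'' algorithm of Freund et al.~\cite{freund}. Number the observations of $\Sc_2$ by $t=1,\ldots,N$. Let $\hat P_{B,t}$ be the empirical law of $\{\X_i: i<t,\ \Z_i\in B\}$, or that of the $\X_i$ in $\Sc_1$ if this set is empty. Starting from $\pi_{B,1}:=1$, set
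\begin{align*}
\hat P_{\z,t}&:=\sum_{B\ni\z}\pi_{B,t}\hat P_{B,t}\Big/\sum_{B\ni\z}\pi_{B,t},\\
\pi_{B,t+1}&:=\pi_{B,t}\exp\Big(\tfrac18\1\{\Z_t\in B\}\big(\|\Phi(\X_t)-\Phi(\hat P_{\Z_t,t})\|^2-\|\Phi(\X_t)-\Phi(\hat P_{B,t})\|^2\big)\Big),
\end{align*}
and $\hat P_\z:=N^{-1}\sum_t\hat P_{\z,t}$. For every observation outside $\Sc_1\cup\Sc_2$, define the pseudo-observation
$$Y_i:=r\int\tilde h(\X_i,\cdot)\,d\hat P_{\Z_i}^{\otimes(r-1)}-(r-1)\int\tilde h\,d\hat P_{\Z_i}^{\otimes r},\qquad |Y_i|\le 2r-1 .$$
This is a one-step correction, as in debiased machine learning~\cite{dml}. Let $f(\z):=\Eb[Y_i\,|\,\Z_i=\z,\Sc_1,\Sc_2]$, and let $\|\cdot\|_1$ be the norm of $L^1(\mu)$.

\begin{prop}\label{prop:bias}
There is a constant $\CC_0\ge36$, depending only on $p$, such that, for every rank measure of order $r$, every $(K,\Lambda)$-dictionary and every law in $\Pc_M$,
$$\Eb\|f-\theta\|_1\le\eta:=\CC_0\,r^{2p+2}L^{3p}K\Lambda\,M/n .$$
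\end{prop}

The bias is of order $M/n$, rather than $\sqrt{M/n}$, although the copulas need not have densities. The reason is that the second derivative of every rank measure, once discretized, is controlled by the single quadratic form $\|\Phi(\cdot)\|^2$.

\subsection{The test}

We break ties between the values of each covariate at random. As explained in Appendix~\ref{app:dict}, we may then assume that $\Z$ has continuous margins, and we ignore $\mu$-null sets.

To {\it halve} an open box along a coordinate means to cut it, at the median of the points of $\Sc_1$ that it contains, into two open boxes. For $\jj=(j_1,\ldots,j_q)$ with $|\jj|:=\sum_a j_a\le\ell$, start from $\Rb^q$. Halve all the boxes $j_1$ times along the first coordinate, then $j_2$ times along the second, and so on. This gives a partition $\Bc_\jj$. Its elements are called cells, and they are called terminal if $|\jj|=\ell$. The union $\Bc$ of the $\Bc_\jj$ is a range tree~\cite{bentley}; related coverings are used in~\cite{DKP,DKL}.

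\begin{lem}\label{lem:dict}
Every box $A$ is covered by at most $K_q$ disjoint cells, each of which is either contained in $A$ or terminal. The largest probability $\mu^*$ of a terminal cell satisfies $\Eb[\mu^*]\le\Lambda/n$, and $\Bc$ is a $(K_q,\Lambda)$-dictionary, with $\Lambda=\CC qL$.
\end{lem}

With this dictionary, the statistic is computed in three steps. A random sign is a variable with values $\pm1$, drawn independently given the data.
\begin{enumerate}
\item Let $\bar Y$ be the mean of the $Y_i$ over $\Sc_3$. For $i\in\Sc_4$, draw a random sign $\xi_i$ with mean $(Y_i-\bar Y)/(4r)$.
\item Draw a Poisson variable $N'$ with mean $N/2$. For each cell $B$, let $S_B$ be the sum of the $\xi_i\1\{\Z_i\in B\}$ over the first $\min(N',N)$ observations of $\Sc_4$. Put
$$w(\z):=\frac1{K_q}\sum_{|\jj|\le\ell}\ \sum_{B\in\Bc_\jj}\sgn(S_B)\1\{\z\in B\}\in[-1,1].$$
\item Pair each $(Y_i,\Z_i)$ of $\Sc_5$ with one $(Y_i',\Z_i')$ of $\Sc_6$. Draw a random sign $\zeta_i$ with mean $(w(\Z_i)-w(\Z_i'))(Y_i-Y_i')/(8r)$, and set $\Tc_n:=N^{-1/2}\sum_{i}\zeta_i$.
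\end{enumerate}
Every cell votes on whether its dependence is above or below average, and fresh data check whether the votes are informative. Majority votes are used for minimax testing in~\cite{gerber}, and covariances with learned weights in~\cite{lundborg}. The statistic depends on the data only through ranks, and it involves neither $m$ nor $M$. For fixed $p$, $q$ and $r$, it is computable in polynomial time.

\begin{thm}\label{thm:test}
Let $\theta$ be a rank measure of order $r$, let $\alpha\in(0,1)$, and let the law of $(\X,\Z)$ belong to $\Pc_M$. Take $\eta$ from Proposition~\ref{prop:bias} and Lemma~\ref{lem:dict}, and set $t_\alpha:=\sqrt{2/\alpha}+2\sqrt N\eta/\alpha$.
\begin{itemize}
\item[(i)] Under $\Hc_0^\theta$, we have $\Pb(\Tc_n>t_\alpha)\le\alpha$.
\item[(ii)] If $\Delta_m\ge\CC\alpha^{-1}r^{2p+3}qK_q^2L^{3p+1}\rho_n$ for some $m\le M$, then $\Pb(\Tc_n>t_\alpha)\ge1-\alpha$.
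\item[(iii)] If $\sqrt n\,\eta\to0$, then $\Tc_n$ tends in law to $\mathcal N(0,1)$ under $\Hc_0^\theta$, uniformly over $\Pc_M$.
\end{itemize}
\end{thm}

The condition of (iii) holds if $q=o(\log n)$ and $M\le n^{a}$ for some $a<1/2$. The normal quantile can then replace $t_\alpha$, and (ii) remains true because this quantile is smaller.

For the kernel embedding, we use the mixed moments $\theta_\kk(C):=\int u_1^{k_1}\cdots u_p^{k_p}\,C(d{\bf u})$, $\kk\neq0$. Each of them is a rank measure of order $|\kk|+1$. We test $\theta_\kk$ at the level $2^{-p-|\kk|}/10$, and we reject $\Hc_0$ if one of these tests rejects. This attains the upper bound of Theorem~\ref{thm:main}; see Appendix~\ref{app:kernel}.

\section{The search for relevant boxes in higher dimensions}\label{sec:high}

When $q$ is large, $K_q$ is prohibitive. We then return to the idea of~\cite{DFM} and look for the boxes that differ the most, but we apply it to the pseudo-observations. Take as dictionary all the $s$-boxes whose restricted sides are closed intervals with endpoints among the corresponding coordinates of $\Sc_1$. Define
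$$\hat\Delta(\Ac):=\sum_{A\in\Ac}\Big|\frac1N\sum_{i\in\Sc_3}(Y_i-\bar Y)\1\{\Z_i\in A\}\Big|,\qquad
\beta_n:=\sqrt{\frac{ms\log(nq)}n}+L^{3p}\,\frac{Ms\log(nq)}n .$$

\begin{thm}\label{thm:scan}
For every rank measure of order $r$ and every law in $\Pc_M$,
$$\Eb\sup_{|\Ac|\le m}\big|\hat\Delta(\Ac)-\Delta(\Ac)\big|\le\CC r^{2p+2}\beta_n .$$
Moreover, $\eps^*\le\CC\beta_n$ for the three dependence measures of Theorem~\ref{thm:main}.
\end{thm}

In particular, a maximizer $\hat\Ac$ of $\hat\Delta$ is a nearly best family: $\Eb[\Delta(\hat\Ac)]\ge\Delta_m-2\CC r^{2p+2}\beta_n$. We make no claim about the cost of computing it. The next result shows that, with many covariates, no test does much better than this search.

\begin{thm}\label{thm:dim}
Let $\theta$ be as in Theorem~\ref{thm:main}. For every integer $0\le j<s$ with $2^{j+1}\le m$,
$$(\eps^*)^2\ge\frac{\cc}{n}\min\bigg\{\frac m{2^{j}}\,,\ \Big[\frac m{2^{j}}\binom{q-1}{j}\Big]^{1/2}\bigg\}.$$
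This holds even if $\Z$ is uniform on a cube and the conditional margins are known.
\end{thm}

\begin{cor}\label{cor:dim}
Let $\theta$ be as in Theorem~\ref{thm:main}, $m=n^{a_1+o(1)}$ and $M=n^{a_2+o(1)}$, where $0<a_1\le a_2<1$.
\begin{itemize}
\item[(i)] If $q=o(\log n)$, then $\eps^*=n^{o(1)}\rho_n$.
\item[(ii)] If $q/\log n\to\infty$, $s\ge\log n$ and $s\log q=n^{o(1)}$, then $\eps^*=n^{o(1)}\big(\sqrt{m/n}+M/n\big)$.
\item[(iii)] If $s=q$, then $\eps^*=n^{o(1)}m^{1/4}n^{-1/2}$ if and only if $a_2\le1/2$ and $q=o(\log n)$.
\end{itemize}
\end{cor}

\section{Conclusion}

Unknown boxes can be used to test the simplifying assumption itself, provided that the conditional law is well approximated on $M\le n$ of them. In fixed dimension, the price is logarithmic up to $M=\sqrt n$ and polynomial beyond, with the exponents given by~\eqref{eq:rate}. With many more than $\log n$ covariates, under the conditions of Corollary~\ref{cor:dim}, an exhaustive search for the relevant boxes already has the best possible exponent.

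Several points are not settled. Our bounds do not match in their logarithmic factors, and the exponent for $q$ proportional to $\log n$ is unknown. The last two terms of~\eqref{eq:rate} are worst-case over $\mu$. They also bind, for a uniform $\mu$, every test that sees the covariates only through their ranks, but other tests might do better if $\mu$ is known. Finally, the constants have not been optimized, and the numerical behaviour of $\Tc_n$ remains to be studied.

\appendix

\section{Proofs}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:bias}}

{\it Step 1: a bound on second derivatives.} We claim that, for every finite signed measure $\nu$ and all $\x_3,\ldots,\x_r$,
\begin{equation}\label{eq:bilinear}
\Big|\iint\tilde h(\x,\x',\x_3,\ldots,\x_r)\,\nu(d\x)\,\nu(d\x')\Big|\le(24r^2L^3)^p\,\|\Phi(\nu)\|^2 .
\end{equation}
We use the classical dyadic decomposition of a triangle (see \cite{kwapien}). Let $\psi:=(\ell+1)^{1/2}\phi$, and let $J^-,J^+$ be the two halves of a dyadic interval $J$. Then
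$$\1\{t<t'\}=\sum_{|J|\ge2}\1_{J^-}(t)\1_{J^+}(t'),\qquad \1\{t=t'\}=\sum_{|J|=1}\1_J(t)\1_J(t').$$
Hence, for $e\in\{-1,0,1\}$, we have $\1\{\sgn(t-t')=e\}=\langle\psi(t),O_e\psi(t')\rangle$ with a matrix $O_e$ of operator norm at most one.

For an interval $E$, we have $\1_E(t)\psi(t)=G_E\psi(t)$, where row $J$ of the $0$--$1$ matrix $G_E$ selects the maximal dyadic subintervals of $J\cap E$. There are at most $2\ell$ ones in a row and $\ell+1$ in a column, so that $\|G_E\|^2\le2\ell(\ell+1)$ by Schur's test. Therefore
$$\1_E(t)\1_{E'}(t')\1\{\sgn(t-t')=e\}=\langle\phi(t),T\phi(t')\rangle\quad\text{for some $T$ with }\|T\|\le2L^3 .$$
In each coordinate, the ranks of $\x_3,\ldots,\x_r$ cut $\{0,\ldots,N\}$ into fewer than $2r$ intervals on which the comparisons with these ranks are constant. As a function of $(\x,\x')$, $\tilde h$ is thus a combination, with coefficients in $[-1,1]$, of at most $(12r^2)^p$ products of $p$ such terms. Each product equals $\langle\Phi(\x),(T_1\otimes\cdots\otimes T_p)\Phi(\x')\rangle$, and~\eqref{eq:bilinear} follows.

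Put $g(\z):=\Phi(P_\z)$, $\hat g(\z):=\Phi(\hat P_\z)$ and $\tilde\theta(\z):=\int\tilde h\,dP_\z^{\otimes r}$. The polynomial $\varphi(t):=\int\tilde h\,d((1-t)\hat P_\z+tP_\z)^{\otimes r}$ satisfies $\varphi(1)=\tilde\theta(\z)$ and $\varphi(0)+\varphi'(0)=f(\z)$. Bounding $\varphi''$ on $[0,1]$ by~\eqref{eq:bilinear} with $\nu=P_\z-\hat P_\z$, we get
\begin{equation}\label{eq:second}
|f(\z)-\tilde\theta(\z)|\le r^2(24r^2L^3)^p\,\|\hat g(\z)-g(\z)\|^2 .
\end{equation}

{\it Step 2: the error of $\hat g$.} The map $v\mapsto\exp(-\|\Phi(\X_t)-v\|^2/8)$ is concave on the unit ball. By Jensen's inequality, $\sum_B\pi_{B,t}$ does not increase with $t$. Hence $\pi_{B,N+1}\le|\Bc|$ for every $B\in\Bc$, that is,
$$\sum_{t=1}^N\1\{\Z_t\in B\}\Big(\|\Phi(\X_t)-\Phi(\hat P_{\Z_t,t})\|^2-\|\Phi(\X_t)-\Phi(\hat P_{B,t})\|^2\Big)\le8\log|\Bc| .$$
Take expectations given $\Sc_1$. In the difference, $\Phi(\X_t)$ may then be replaced by $g(\Z_t)$. With $g_B:=\Phi(P_B)$, we have
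$$\int_B\|g-\Phi(\hat P_{B,t})\|^2d\mu=\int_B\|g-g_B\|^2d\mu+\mu(B)\,\|\Phi(\hat P_{B,t})-g_B\|^2 .$$
Given the times at which $\Z_t\in B$, the mean of $\|\Phi(\hat P_{B,t})-g_B\|^2$ is at most $4$ at the first of them and at most $1/i$ at the $(i+1)$-th. The expectations of the last term therefore sum, over $t$, to at most $5+\log N$. By convexity,
\begin{equation}\label{eq:local}
\Eb\Big[\int_B\|\hat g-g\|^2d\mu\,\Big|\,\Sc_1\Big]\le\int_B\|g-g_B\|^2d\mu+\CC\Lambda/n .
\end{equation}
The products of dyadic intervals form $(\ell+1)^p$ partitions into rectangles, so that $\|\Phi(\nu)\|^2\le\delta(\nu)$. If $B\subset A\in\Ac^*$, the integral on the right of~\eqref{eq:local} is thus at most $\int_B\|g-\Phi(P_A)\|^2d\mu\le\int_B\delta(P_\z-P_A)\,d\mu$. Sum~\eqref{eq:local} over the at most $MK$ boxes that make up the sets $A^\circ$, $A\in\Ac^*$, and use $\|\hat g-g\|^2\le4$ elsewhere. By~\eqref{eq:model},
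\begin{equation}\label{eq:global}
\Eb\int\|\hat g-g\|^2d\mu\le\CC K\Lambda M/n .
\end{equation}

{\it Step 3: the discretization of the ranks.} We have $\theta(\z)=\int h\,dP_\z^{\otimes r}$, and $\tilde h=h$ unless two arguments have the same rank in some coordinate. For $\z\in A\in\Ac^*$, it follows that
$$|\tilde\theta(\z)-\theta(\z)|\le r^2\sum_{a=1}^p\sum_{t=0}^NP_\z(R_a=t)^2\le2r^2\sum_{a=1}^p\Big(\delta(P_\z-P_A)+\sum_{t=0}^NP_A(R_a=t)^2\Big).$$
Let $F$ be the $a$-th marginal distribution function of $P_A$, which is continuous. The event $R_a(x)=R_a(x')$ requires that no point of $\Sc_1$ falls between $x$ and $x'$, and so has probability at most $(1-\mu(A)|F(x)-F(x')|)^N$. Consequently,
$$\Eb\sum_tP_A(R_a=t)^2\le\int_0^12(1-\mu(A)u)^N\,du\le\frac2{N\mu(A)} .$$
Integrating over $\z$ gives $\Eb\|\tilde\theta-\theta\|_1\le\CC r^2M/n$. Together with~\eqref{eq:second} and~\eqref{eq:global}, this proves the proposition. \qed

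\subsection{Proof of Lemma~\ref{lem:dict}}\label{app:dict}

Let $F_a$ be the distribution function of $Z_a$, and let the $U_a$ be independent uniform variables. Breaking ties at random amounts to using the order of $Z_a':=(1-U_a)F_a(Z_a-)+U_aF_a(Z_a)$. This variable is uniform, and $Z_a$ is a nondecreasing function of it. Boxes for $\Z$ are therefore boxes for $\Z'$. Replacing $\Z$ by $\Z'$ preserves $\Pc_M$ and $\Hc_0^\theta$, and does not decrease $\Delta_m$. This justifies the assumption of continuous margins.

Fix a box $A$. Consider a cell $B$ obtained by halving along the first $q-d$ coordinates only, on which the first $q-d$ constraints of $A$ hold, and which may still be halved $i$ times. Let $k(d,i)\ge 1$ bound the number of cells needed to cover $A\cap B$ as in the lemma. We can take $k(0,i)=1$.

Halving $B$ repeatedly along the next coordinate gives a binary tree of depth $i$. Take the maximal nodes on which the next constraint of $A$ holds. Either $B$ is the only one, or there are at most two of them at each depth $1,\ldots,i$, and the rest of $A\cap B$ lies in at most two terminal cells. We can therefore take $k(d,i)=2\sum_{i'=0}^ik(d-1,i')$, which gives $k(d,i)=2^d\binom{i+d}d$. The first claim follows with $(d,i)=(q,\ell)$.

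A terminal cell contains no point of $\Sc_1$, and each of its finite faces passes through such a point. There are at most $(N+1)^{2q}$ ways to assign points to faces. For $N>4q$, conditioning on the assigned points gives $\Pb(\mu^*>t)\le(N+1)^{2q}e^{-tN/2}$. Thus $\Eb[\mu^*]\le\CC qL/n$, a bound that is trivial for $N\le4q$. Finally, $|\Bc|\le2^\ell K_q$, and the union $A^\circ$ of the covering cells contained in $A$ satisfies $\mu(A\setminus A^\circ)\le K_q\mu^*$. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

Write $K=K_q$, $u:=(f-\bar Y)/(4r)$ and $v:=(\theta-\bar\theta)/(4r)$. Given everything that precedes the third step, the $\zeta_i$ are i.i.d.\ signs with mean $\kappa:=\Cov_\mu(w,u)$. Under $\Hc_0^\theta$,
$$|\kappa|=|\Cov_\mu(w,f-\theta)|/(4r)\le\|f-\theta\|_1 .$$
Statement (i) follows from Proposition~\ref{prop:bias} and the inequalities of Markov and Chebyshev. Statement (iii) follows from the same bound and the Berry--Esseen theorem.

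\medskip

For (ii), we first study one vote. Let $S$ be the difference of two independent Poisson variables with means $\lambda(1+y)/2$ and $\lambda(1-y)/2$, where $0<y<1$. Since $\Pb(S=i)/\Pb(S=-i)=((1+y)/(1-y))^i$,
$$\Eb[\sgn S]=\Eb\big[\tanh(|S|\operatorname{artanh}y)\big]\ge\tfrac12\Eb\min(1,y|S|)\ge0 .$$
We have $\Eb S^2=\lambda+\lambda^2y^2$ and $\Eb S^4=\lambda+3\lambda^2+(4+6\lambda)\lambda^2y^2+\lambda^4y^4$. If $\lambda\ge1$, the latter is at most $5(\Eb S^2)^2$, and the Paley--Zygmund inequality gives $\Pb(S^2\ge\lambda/2)\ge1/20$. Using also Chebyshev's inequality, we obtain
\begin{equation}\label{eq:vote}
\Eb[\sgn S]\ge\cc\min(1,y\sqrt\lambda)\1\{\lambda\ge1\},\qquad\Var(\sgn S)\le4\Pb(S\le0)\le\frac4{\lambda y^2}.
\end{equation}

We may assume $N\ge12/\alpha$, since otherwise the condition of (ii) cannot hold for a large $\CC$. Set $\eta':=\eta+N^{-1/2}$. Then $\Eb\|u-v\|_1\le\eta'$, $\Eb[mK\mu^*]\le\eta$ and $2mK/N\le\eta$. With probability at least $1-\alpha/2$, therefore,
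\begin{equation}\label{eq:good}
\|u-v\|_1+mK(\mu^*+2/N)\le6\eta'/\alpha .
\end{equation}
Condition on $\Sc_1,\Sc_2,\Sc_3$ in this event.

Put $\bar\Delta:=\Delta_m/(16r)$. The condition of (ii) ensures that $\bar\Delta\ge6\eta'/\alpha$. Choose a family $\Ac$ of at most $m$ disjoint boxes with $\sum_{A\in\Ac}|\int_Av\,d\mu|\ge2\bar\Delta$, and cover each of them as in Lemma~\ref{lem:dict}. Let $\Cc$ be the set of covering cells that are contained in their box and have probability at least $2/N$. These cells are disjoint and $|\Cc|\le mK$. Denoting by $u_B$ the $\mu$-average of $u$ over $B$, \eqref{eq:good} gives
\begin{equation}\label{eq:cells}
\sum_{B\in\Cc}\mu(B)|u_B|\ge\bar\Delta .
\end{equation}

Since $\Pb(N'>N)\le2/N\le\alpha/6$, we may pay this probability and assume that exactly $N'$ observations vote. The $S_B$, $B\in\Bc_\jj$, are then independent for each $\jj$. Up to the sign of $u_B$, each $S_B$ is distributed as $S$ with $\lambda=\lambda_B:=N\mu(B)/2$ and $y=|u_B|$. Now
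$$\int wu\,d\mu=\frac1K\sum_{\jj}\sum_{B\in\Bc_\jj}\mu(B)u_B\sgn(S_B).$$
By~\eqref{eq:vote}, each inner sum has variance at most $8/N$. As there are at most $K$ of them, $\Var(\int wu\,d\mu)\le8/N$. All the terms have nonnegative means, so that
$$\Eb\int wu\,d\mu\ge\frac{\cc}K\sum_{B\in\Cc}\mu(B)|u_B|\min\big(1,|u_B|\sqrt{\lambda_B}\big)\ge\frac{\cc}K\min\Big(\bar\Delta,\ \bar\Delta^2\sqrt{\frac n{mK}}\Big).$$
To see the last inequality, note that half of the sum in~\eqref{eq:cells} comes either from the cells with $|u_B|\sqrt{\lambda_B}\ge1$ or from the others. In the second case, use
$$\Big(\sum\mu(B)|u_B|\Big)^2\le\sum\mu(B)^{3/2}u_B^2\ \sum\mu(B)^{1/2}\le\sqrt{mK}\,\sum\mu(B)^{3/2}u_B^2 .$$

Since $\int v\,d\mu=0$, we have $\kappa\ge\int wu\,d\mu-\|u-v\|_1$. Apply Chebyshev's inequality to $\int wu\,d\mu$ and to $\Tc_n$, each at the level $\alpha/6$. With total probability at least $1-\alpha$,
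$$\frac{\Tc_n-t_\alpha}{\sqrt N}\ge\frac{\cc}K\min\Big(\bar\Delta,\ \bar\Delta^2\sqrt{\frac n{mK}}\Big)-\frac{\CC\eta'}\alpha .$$
This is positive if $\bar\Delta\ge\CC\alpha^{-1}K\{\eta'+(\eta')^{1/2}(m/n)^{1/4}\}$. Since $\eta'\le\CC r^{2p+2}qKL^{3p+1}(M/n+n^{-1/2})$, the condition of (ii) is sufficient. \qed

\subsection{Proof of the upper bound of Theorem~\ref{thm:main}}\label{app:kernel}

For Kendall's tau and Spearman's rho, apply Theorem~\ref{thm:test} with $\alpha=1/10$.

Consider the kernel embedding. Take $|\kk|+1$ independent observations and split all but the first into groups of sizes $k_1,\ldots,k_p$. Then $\theta_\kk$ is the probability that, for every $a$, the first observation exceeds the $a$-th group in coordinate $a$. After symmetrization, it is a rank measure of order $|\kk|+1$.

The function $\mathcal K$ extends to an entire function on $\mathbb C^{2p}$. By Cauchy's estimates, the coefficient of ${\bf u}^\kk{\bf v}^{\kk'}$ in its Taylor series is at most $\CC4^{-|\kk|-|\kk'|}$ in absolute value. For a signed measure $\nu$ on $[0,1]^p$ with total mass zero, this gives
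$$\Big|\int\mathcal K(\cdot,{\bf u})\,\nu(d{\bf u})\Big|=\Big(\iint\mathcal K\,d\nu\,d\nu\Big)^{1/2}\le\CC\sum_{\kk\ne0}4^{-|\kk|}\Big|\int{\bf u}^\kk\,\nu(d{\bf u})\Big| .$$
Hence $\Delta_m\le\CC\sum_\kk4^{-|\kk|}\Delta_m^{(\kk)}$, where $\Delta_m^{(\kk)}$ refers to $\theta_\kk$.

The levels $2^{-p-|\kk|}/10$ sum to at most $1/10$. If no $\theta_\kk$ satisfies the condition of Theorem~\ref{thm:test}(ii) at its level, then
$$\Delta_m\le\CC qK_q^2L^{3p+1}\rho_n\sum_\kk2^{-|\kk|}(|\kk|+1)^{2p+3},$$
and the series converges. Above this bound, one of the tests rejects with probability at least $9/10$. \qed

\subsection{Proof of Theorem~\ref{thm:scan}}

The dictionary has at most $(1+qN^2)^s$ members. Given an $s$-box $A$, obtain $A^\circ$ by shrinking each restricted side to the convex hull of the coordinates of $\Sc_1$ that it contains. By exchangeability, $\Eb[\mu(A\setminus A^\circ)]\le2s/(N+1)$. Proposition~\ref{prop:bias} thus applies with $K=1$ and $\Lambda=\CC s\log(nq)$.

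Let $w$ range over the functions $\sum_{A\in\Ac}\pm\1_A$ with $|\Ac|\le m$. Then
$$\sup_\Ac|\hat\Delta(\Ac)-\Delta(\Ac)|\le|\bar Y-\bar\theta|+\|f-\theta\|_1+\sup_w\Big|\frac1N\sum_{i\in\Sc_3}(Y_i-\bar\theta)w(\Z_i)-\int(f-\bar\theta)w\,d\mu\Big| .$$
The first two terms have total mean at most $2\eta+2r/\sqrt N$. On $N$ points, the functions $w$ have at most $\exp(\CC ms\log(nq))$ distinct restrictions. By symmetrization and the maximal inequality for Rademacher sums, the last term has mean at most $\CC r\sqrt{ms\log(nq)/n}$. This proves the first claim.

Reject when $\sup_\Ac\hat\Delta(\Ac)>\CC r^{2p+2}\beta_n/\alpha$. By Markov's inequality, this test has level $\alpha$, and its power is at least $1-\alpha$ when $\Delta_m$ exceeds twice the threshold. For the kernel embedding, combine such tests exactly as in Appendix~\ref{app:kernel}. \qed

\subsection{Proof of Corollary~\ref{cor:dim}}

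If $q=o(\log n)$, then $\log K_q\le q\log(2e(1+L/q))=o(\log n)$, and (i) follows from Theorem~\ref{thm:main}.

In case (ii), the upper bound is Theorem~\ref{thm:scan}, and the lower bound of order $M/n$ is contained in Theorem~\ref{thm:main}. Take $j:=\lceil\log n/\sqrt{\log(q/\log n)}\rceil=o(\log n)$. For large $n$, we have $j<s$ and $\binom{q-1}j\ge(q/\log n)^j\ge n$. Theorem~\ref{thm:dim} then gives $(\eps^*)^2\ge\cc2^{-j}m/n$.

The ``if'' part of (iii) follows from (i). If $a_2>1/2$, the second term of $\rho_n$ exceeds the first by a power of $n$. If $q\ge c_1\log n$ along a subsequence, take $j:=\lfloor c_2\log n\rfloor$, with $c_2>0$ so small that $4j\le q-1$ and $8^j\le m$. Then $\binom{q-1}j\ge4^j$, and Theorem~\ref{thm:dim} gives $\eps^*\ge\cc2^{j/4}m^{1/4}n^{-1/2}$. \qed

\section{Least favourable laws}\label{app:lower}

Let $\Sigma:=\{-1,1\}^2$, whose elements are called letters, and $\chi(\sigma):=\sigma_1\sigma_2$. A law $Q$ on $\Sigma$ {\it generates} the law of $\X=(\sigma_1U_1,\sigma_2U_2,U_3,\ldots,U_p)$, where $\sigma\sim Q$ and the $U_a$ are uniform on $[0,1]$, all being independent. We only use two types of laws $Q$.
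\begin{itemize}
\item For $|\gamma|\le1$, the law $Q_\gamma(\sigma):=(1+\gamma\chi(\sigma))/4$ generates margins that do not depend on $\gamma$, and the copula $C^\gamma$ with density $1+\gamma\sgn(u_1-\frac12)\sgn(u_2-\frac12)$.
\item A point mass generates other margins, and the independence copula $C^0$.
\end{itemize}
For our three dependence measures, $|\theta(C^\gamma)-\theta(C^0)|=c_\theta|\gamma|$ with $c_\theta>0$. For instance, $c_\theta=1/2$ for Kendall's tau and $c_\theta=3/4$ for Spearman's rho.

Suppose that $A_0,\ldots,A_k$ are disjoint $s$-boxes, $k<m$, that $C_\z=C^0$ on $A_0$, and that $\mu(A_0)\ge\sum_{i\ge1}\mu(A_i)$. The triangle inequality gives
\begin{equation}\label{eq:ref}
\Delta_m\ge\sum_{i=1}^k\Big|\int_{A_i}\big(\theta(\z)-\theta(C^0)\big)\,\mu(d\z)\Big| .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:dim}}

We use the second moment method~\cite{ingster}. Let $\Z$ be uniform on $[-1,1]^q$, $k:=\lfloor m2^{-j-1}\rfloor$ and $R:=\binom{q-1}j$. Given $\Z=\z$, let $\X$ be generated by $Q_{\gamma(\z)}$. Under the null, $\gamma\equiv0$.

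Under the alternative, $\gamma=0$ on $\{z_1\le0\}$, and $\{z_1>0\}$ is cut along $z_1$ into $k$ equal slabs. On the $i$-th slab, $\gamma(\z):=\eps e_i\prod_{a\in I_i}\sgn(z_a)$. Here $e_i$ is a uniform sign and $I_i$ is a uniform $j$-subset of $\{2,\ldots,q\}$, all being independent. The function $\gamma$ is constant on $1+k2^j\le m$ $s$-boxes, and $\Delta_m\ge c_\theta\eps/2$ by~\eqref{eq:ref}.

Take $\eps^2:=\min(k,\sqrt{kR})/n$ and $x:=n\eps^2/(2k)\le1/2$. With an independent copy $(e_i',I_i')$, the second moment of the likelihood ratio of the mixture is
$$\Eb\Big(1+\frac{\eps^2}{2k}\sum_{i=1}^ke_ie_i'\1\{I_i=I_i'\}\Big)^n\le\Big(1+\frac{\cosh x-1}R\Big)^k\le e^{kx^2/R}\le e^{1/4}.$$
The total variation distance between the mixture and the null law is thus below $0.3$. No test can have both errors at most $1/10$. \qed

\subsection{From samples to words}

We turn to the lower bound of Theorem~\ref{thm:main}. Theorem~\ref{thm:dim} with $j=0$ gives the first term of $\rho_n$. This is enough when $M\le\sqrt n$, and also when $n$ is bounded. From now on, $M\ge\sqrt n$ and $n$ exceeds a large absolute constant.

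Let $\Sigma^*$ be the set of finite words. Concatenation makes the complex space $\ell^1(\Sigma^*)$ a Banach algebra, with norm $\|\cdot\|$, whose unit $1$ is the empty word. A law on $\Sigma$ is an element of this algebra, and the point mass at $\sigma$ is written $\sigma$.

A {\it configuration} $\omega$ is a finite sequence of pieces $(\lambda_i,Q^{(i)})$, where $\lambda_i>0$ and $Q^{(i)}$ is a law on $\Sigma$. Set $|\omega|:=\sum_i\lambda_i$ and
$$W(\omega):=e^{\lambda_1(Q^{(1)}-1)}\,e^{\lambda_2(Q^{(2)}-1)}\cdots .$$
This is the law of the word obtained by writing, for each $i$ in turn, a Poisson$(\lambda_i)$ number of independent letters with law $Q^{(i)}$. A law of $(\X,\Z)$ {\it realizes} $\omega$ if consecutive intervals of $Z_1$ have probabilities $\lambda_i/|\omega|$, and $P_\z$ is generated by $Q^{(i)}$ on the $i$-th of them. The next reduction follows the Ramsey argument of~\cite{DKN}.

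\begin{lem}\label{lem:ramsey}
For every test based on $n\ge200$ observations, there is a function $\psi:\Sigma^*\to[0,1]$ with the following property. Every configuration with $|\omega|\ge2n$ has a realization under which the rejection probability is within $0.03$ of $\int\psi\,dW(\omega)$.
\end{lem}

\begin{proof}
Set $Z_2=\cdots=Z_q=0$. For integers $z_1<\cdots<z_n$ and $v\in\Sigma^n$, let $\varphi(z;v)$ be the rejection probability when the observation at $z_i$ is generated by the letter $v_i$, the observations being presented in random order. Colour the set $\{z_1,\ldots,z_n\}$ by the vector $(\lfloor100\varphi(z;v)\rfloor)_{v\in\Sigma^n}$. By Ramsey's theorem~\cite{ramsey}, every finite colouring of the $n$-subsets of $\mathbb N$ is constant on the $n$-subsets of some infinite set. On this set, $|\varphi(z;v)-\psi(v)|\le0.01$ for some $\psi:\Sigma^n\to[0,1]$.

Realize $\omega$ by spreading each piece uniformly over $100n^2$ consecutive elements of this set. Ties in the sample have probability at most $0.01$. The rejection probability is thus within $0.02$ of $\Eb\psi(v)$, where $v$ lists the letters of the sample by increasing $Z_1$, ties being ordered at random.

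A word drawn from $W(\omega)$ has fewer than $n$ letters with probability at most $2/n\le0.01$. Otherwise, a uniformly chosen subword of length $n$ has the law of $v$. Extend $\psi$ by averaging over these subwords, and by zero on shorter words.
\end{proof}

If the test sees the covariates only through their ranks, the colouring is not needed and $\Z$ can be taken uniform on the cube.

\subsection{Imitating dependence with the margins}

Set $k:=\lfloor m/2\rfloor$, $b:=\lceil n/k\rceil$ and $D:=3L$, so that $n\le kb\le2n$ and $2^{-D}\le n^{-3}$. We use twice the duality between polynomials and moments, as in~\cite{lepski,wu,CJKL}. Markov's polynomial inequality~\cite{borwein} states that $\sup|\Pi'|\le(2D^2/t)\sup|\Pi|$ on an interval of length $t$, for every polynomial $\Pi$ of degree at most $D$.

Apply the Hahn--Banach and Riesz theorems to the functional $\Pi\mapsto\Pi'(0)$ on $[0,1]$, and discard a possible atom at zero. We obtain a signed measure $\nu$ on $(0,1]$, of total variation at most $2D^2$, with $\int\lambda^i\,\nu(d\lambda)=\1\{i=1\}$ for $1\le i\le D$. Define
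$$G:=Q_0-1,\qquad H:=\frac14\sum_\sigma\chi(\sigma)\sigma=\frac14\sum_\sigma\chi(\sigma)(\sigma-1),$$
$$\tilde H:=\frac14\sum_\sigma\chi(\sigma)\int(e^{\lambda(\sigma-1)}-1)\,\nu(d\lambda),\qquad V:=\frac14\sum_\sigma\int(e^{\lambda(\sigma-1)}-1)\,|\nu|(d\lambda),$$
$$F(x,y):=\exp\{b(G+xH+yV)\}.$$
Then $Q_x-1=G+xH$, $\|H\|=1$, $\|V\|\le4D^2$, and $\|H-\tilde H\|\le2D^2\sum_{i>D}2^i/i!\le\CC2^{-D}$.

Consider a background piece $(b,Q)$. Cut it at the points of a marked Poisson process on $[0,b]$ with intensity $dt\,\Gamma(d\lambda,d\sigma)$, and insert at each point the piece $(\lambda,\sigma)$ given by its mark. The resulting random configuration has mean word law
\begin{equation}\label{eq:insert}
\Eb\,W(\omega)=\exp\Big\{b\Big(Q-1+\int(e^{\lambda(\sigma-1)}-1)\,d\Gamma\Big)\Big\}.
\end{equation}
Indeed, conditioning on the number and positions of the points yields the Dyson expansion
\begin{equation}\label{eq:dyson}
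e^{b(A+E)}=\sum_{i\ge0}\int_{0<t_1<\cdots<t_i<b}e^{t_1A}Ee^{(t_2-t_1)A}\cdots Ee^{(b-t_i)A}\,dt_1\cdots dt_i
\end{equation}
with $A=Q-1-\int d\Gamma$ and $E=\int e^{\lambda(\sigma-1)}d\Gamma$.

For $|x|\le y\le1$, define two random blocks.
\begin{itemize}
\item The block $\omega^1(x,y)$ has background $Q_x$ and $\Gamma(d\lambda,\{\sigma\})=y|\nu|(d\lambda)/4$. By~\eqref{eq:insert}, its mean word law is $F(x,y)$.
\item The block $\omega^0(x,y)$ has background $Q_0$ and $\Gamma(d\lambda,\{\sigma\})=(y|\nu|+x\chi(\sigma)\nu)(d\lambda)/4\ge0$. {\it All its pieces generate the independence copula.} Its mean word law is $\exp\{b(G+x\tilde H+yV)\}$.
\end{itemize}
Both have at most $2bD^2y$ insertions on average. We have $e^{bA}-e^{bA'}=\int_0^be^{tA}(A-A')e^{(b-t)A'}dt$, and in our case these exponentials are probability laws. Hence
\begin{equation}\label{eq:mimic}
\|\Eb\,W(\omega^0(x,y))-F(x,y)\|\le\CC b2^{-D}.
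\end{equation}

We also need $F$ to be close to a polynomial at the scale of the sampling noise.

\begin{lem}\label{lem:taylor}
Let $\varrho:=D^{-2}b^{-1/2}$, and let $F_D$ be the Taylor polynomial of $F$ at the origin, of total degree $D$. Then $\|F(x,y)-F_D(x,y)\|\le\CC2^{-D}$ for $|x|,|y|\le\varrho$.
\end{lem}

\begin{proof}
Take complex $x,y$ of modulus at most $2\varrho$, and $E:=xH+yV$. Then $\|E\|\le10b^{-1/2}$. By~\eqref{eq:dyson} on $[0,1]$, $e^{G+E}=W_0+W_1+W_2$, where
$$W_0:=e^G,\qquad W_1:=\int_0^1e^{tG}Ee^{(1-t)G}dt,\qquad\|W_2\|\le e^{\|E\|}-1-\|E\|\le\CC/b .$$
For a word $v$ of length $i$, we have $W_0(v)=e^{-1}4^{-i}/i!$. Under the law $e^{tG}e^{\lambda(\sigma-1)}e^{(1-t)G}$, $0\le\lambda\le1$, the length is Poisson$(1+\lambda)$. Under $e^{tG}\sigma e^{(1-t)G}$, it is one plus a Poisson$(1)$ variable. Both laws therefore give $v$ a mass of at most $2^i/i!$. It follows that $|W_1(v)|\le10b^{-1/2}2^i/i!$, and $\sum_v|W_1(v)|^2/W_0(v)\le\CC/b$.

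The total mass is multiplicative and vanishes for $E$, so that $\sum_vW_1(v)=0$. By the Cauchy--Schwarz inequality,
$$\|W_0+W_1\|^2\le\sum_v\frac{|W_0(v)+W_1(v)|^2}{W_0(v)}\le1+\frac{\CC}b .$$
Thus $\|F(x,y)\|\le\|e^{G+E}\|^b\le\CC$. For $|x|,|y|\le\varrho$, apply Cauchy's estimates to $\zeta\mapsto F(\zeta x,\zeta y)$ on $|\zeta|=2$. The homogeneous part of degree $i$ of $F$ has norm at most $\CC2^{-i}$ at $(x,y)$, and the lemma follows.
\end{proof}

\subsection{Proof of the lower bound of Theorem~\ref{thm:main}}

From a law of a random block, build a random configuration by concatenating $k$ independent blocks and a reference piece $(2kb,Q_0)$. Its size is at least $3n$. Suppose that its expected number of insertions is at most $M/500$. With probability at least $0.99$, there are then at most $M/5$ insertions. In this event, there are at most $k+1+2M/5\le M$ pieces, so that every realization is in $\Pc_M$. Moreover $|\omega|\le4kb$, and the reference piece can serve as $A_0$ in~\eqref{eq:ref}.

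We will exhibit a null block and an alternative block that meet this bound on the insertions and have three more properties:
\begin{itemize}
\item[(a)] all the pieces of the null block generate the independence copula;
\item[(b)] with probability at least $0.98$, the realizations of the alternative configuration are in $\Pc_M$ and satisfy $\Delta_m\ge c_\theta\eps/8$;
\item[(c)] the mean word laws of the two blocks differ by at most $\CC b2^{-D}$.
\end{itemize}
These properties imply $\eps^*\ge c_\theta\eps/8$. Indeed, by (c), the mean word laws of the two configurations differ by at most $\CC kb2^{-D}\le\CC n^{-2}$. But if a test had both errors at most $1/10$ at this separation, the function $\psi$ of Lemma~\ref{lem:ramsey} would have a mean of at most $0.14$ under the first law and at least $0.85$ under the second.

\medskip

{\it The third term of $\rho_n$.} Let $\eps:=M/(2000nD^2)$, and use the blocks $\omega^0(\eps,\eps)$ and $\omega^1(\eps,\eps)$. The expected number of insertions is at most $2kbD^2\eps\le M/500$. Property (a) is clear, and (c) is~\eqref{eq:mimic}. For (b), apply~\eqref{eq:ref} to the single interval formed by all the blocks. It gives $\Delta_m\ge c_\theta\eps kb/|\omega|\ge c_\theta\eps/4$. Hence $\eps^*\ge\cc L^{-2}M/n$.

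\medskip

{\it The second term of $\rho_n$.} We may assume $M\le\sqrt{nm}$, since the third term dominates otherwise. Set
$$\eps^2:=\frac M{16000\,D^8kb^{3/2}},\qquad\vartheta:=\Big(\frac{4D^2\eps}\varrho\Big)^2=\frac M{1000\,k\sqrt b}\le\frac1{500},$$
where we used $k\sqrt b\ge\sqrt{nm/3}$. In particular, $\eps\le\varrho$. Consider the square
$$\mathcal Q:=\{(t_1-t_2,\,t_1+t_2):0\le t_1,t_2\le\varrho/2\}\subset\{(x,y):|x|\le y\le\varrho\}.$$
It contains the origin, and~\eqref{eq:mimic} holds at each of its points.

Let $\Pi$ be a polynomial in $(x,y)$ of total degree at most $D$. Since $\partial_x=(\partial_{t_1}-\partial_{t_2})/2$, Markov's polynomial inequality gives $\sup_{\mathcal Q}|\partial_x\Pi|\le(4D^2/\varrho)\sup_{\mathcal Q}|\Pi|$. Iterating this bound, we get
$$\Big|\frac{\Pi(\eps,0)+\Pi(-\eps,0)}2-\Pi(0,0)\Big|=\Big|\sum_{i\ge1}\frac{\eps^{2i}}{(2i)!}\,\partial_x^{2i}\Pi(0,0)\Big|\le(\cosh\sqrt\vartheta-1)\sup_{\mathcal Q}|\Pi|\le\vartheta\sup_{\mathcal Q}|\Pi| .$$
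The linear functional on the left is therefore represented by a signed measure $\Xi$ on $\mathcal Q$, of total variation at most $\vartheta$. It vanishes on constants, so the positive and negative parts $\Xi^\pm$ have the same mass $\kappa\le\vartheta$. Apply the representation to each coordinate of $F_D$. Lemma~\ref{lem:taylor} yields
\begin{equation}\label{eq:match}
\Big\|\frac{F(\eps,0)+F(-\eps,0)}2+\int F\,d\Xi^--F(0,0)-\int F\,d\Xi^+\Big\|\le\CC2^{-D}.
\end{equation}

The two blocks are defined as follows.
\begin{itemize}
\item With probability $1/(1+\kappa)$, the null block is the piece $(b,Q_0)$. Otherwise it is $\omega^0(x,y)$, with $(x,y)$ drawn from $\Xi^+/\kappa$.
\item With probability $1/(1+\kappa)$, the alternative block is the piece $(b,Q_{\pm\eps})$, with a uniform sign. Otherwise it is $\omega^0(x,y)$, with $(x,y)$ drawn from $\Xi^-/\kappa$.
\end{itemize}
In both configurations, the expected number of insertions is at most $k\vartheta\cdot2bD^2\varrho=M/500$. Property (a) is clear, and (c) follows from~\eqref{eq:mimic} and~\eqref{eq:match}.

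By Markov's inequality, with probability at least $1-2\vartheta\ge0.99$, at least half of the alternative blocks are pieces $(b,Q_{\pm\eps})$. If, in addition, there are at most $M/5$ insertions, then~\eqref{eq:ref} applied to these pieces gives $\Delta_m\ge c_\theta\eps(kb/2)/(4kb)=c_\theta\eps/8$. This is (b). Since $b\le2n/k$ and $k\ge m/3$, we conclude that
$$\eps^*\ge c_\theta\eps/8\ge\cc\,L^{-4}m^{1/4}M^{1/2}n^{-3/4}.$$
The three terms of $\rho_n$ are now established. \qed

\end{document}
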